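# A Short Elementary Proof that Asymptotic Minimax Regret Requires the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

For each horizon $n$, the smallest worst-case log-loss regret is attained by the normalized maximum likelihood distribution. Watanabe and Roos (2015) proved that in the multinomial model, a strategy that does not know $n$ cannot come within $o(1)$ of this regret. We give a short, self-contained proof of their theorem for every alphabet size. It needs no asymptotic expansion of the minimax regret, no Stirling formula, and no gamma or digamma function. A rescaled normalizing sum converges because it is monotone, its limit cancels, and the contradiction reduces to $2<e$.

**Keywords:** sequential prediction, normalized maximum likelihood, asymptotic minimax regret, unknown horizon, Krichevsky–Trofimov rule

## 1. Introduction

When the length $n$ of a sequence is announced beforehand, the best predictor in terms of worst-case log-loss regret is the normalized maximum likelihood (NML) distribution (Shtarkov, 1987). Its predictions usually change with $n$ (Bartlett et al., 2013). This raises the question of whether a single strategy can match its regret up to a term that vanishes as $n$ grows.

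In the multinomial model, the natural candidate is the add-one-half rule of Krichevsky and Trofimov (1981), also called the Jeffreys mixture. It falls short on constant sequences, and the asymptotically minimax modification by Xie and Barron (2000) depends on $n$. Watanabe et al. (2013) conjectured that such dependence is unavoidable, and Watanabe and Roos (2015, Theorem 2) proved this for multinomial models.

Theirs is the only earlier proof we know of. It evaluates the ratio of NML to the Jeffreys mixture up to a factor $1+o(1)$, uniformly over sequences, and then treats the Jeffreys mixture and all other strategies as separate cases. The evaluation rests on Stirling's formula, a digamma inequality of Merkle (1998), and the expansion of the minimax regret by Xie and Barron (2000), including its exact constant term.

We prove the theorem without these three results and without the case distinction. The idea is to compare the probabilities that NML gives to an initial run of $k$ ones at horizon $k$ and at a much longer horizon. At the longer horizon the run is almost certain to be broken, and the first appearance of a new symbol costs a factor $2/e$. A strategy that is nearly optimal at long horizons therefore gives the run too little probability to be nearly optimal at horizon $k$.

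From Watanabe and Roos (2015) we keep the use of the Jeffreys mixture as a reference and the passage between a long horizon and a fixed prefix. Our Lemma 1 is a weaker, integer version of their Lemma 1, and we prove it directly. Monotonicity of a rescaled ratio between the Jeffreys mixture and the maximized likelihood is an older device, used by Willems et al. (1995) to bound the regret from above.

## 2. Preliminaries

Fix an alphabet $\{1,\dots,m\}$ with $m\ge2$. For a sequence $x^n=(x_1,\dots,x_n)$, let $n_j$ count the occurrences of $j$. We write $1^k$ for the sequence of $k$ ones, and take $0^0$ and empty products to be $1$.

The maximized multinomial likelihood of $x^n$ is $\prod_j(n_j/n)^{n_j}$. With $C_n$ denoting its sum over all $x^n$, the minimax regret is $\ln C_n$ and the NML distribution is

$$p^{(n)}_{\rm NML}(x^n)=\frac1{C_n}\prod_{j=1}^m\Big(\frac{n_j}{n}\Big)^{n_j}.$$

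A strategy $g$ specifies a distribution on sequences of each length. It is *horizon-independent* if, whenever $k<n$, the probability $g(x^k)$ is the sum of $g(x^n)$ over all $x^n$ beginning with $x^k$. Its worst-case regret exceeds $\ln C_n$ by

$$\varepsilon_n=\max_{x^n}\ln\frac{p^{(n)}_{\rm NML}(x^n)}{g(x^n)}\in[0,\infty],\tag{1}$$

and it is *asymptotically minimax* if $\varepsilon_n\to0$.

The Krichevsky–Trofimov rule predicts $j$ after $x^n$ with probability $(n_j+\frac12)/(n+\frac m2)$. Multiplying these predictions gives the horizon-independent strategy

$$K(x^n)=\frac{\prod_{j=1}^m\prod_{i=0}^{n_j-1}(i+\frac12)}{\prod_{i=0}^{n-1}(i+\frac m2)}.\tag{2}$$

Since $m\ge2$ and the harmonic series diverges,

$$K(1^n)\le\prod_{i=1}^{n}\Big(1-\frac1{2i}\Big)\to0\qquad(n\to\infty).\tag{3}$$

## 3. Unachievability of Asymptotic Minimax Regret via Monotonicity

We need one fact from calculus, which is verified in Appendix A.

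**Lemma 1** *For integers $k\ge0$, let*

$$r(k)=\frac{(k/e)^k}{\prod_{i=0}^{k-1}(i+\frac12)},$$

*so that $r(0)=1$ and $r(1)=2/e$. Then $r(k)$ decreases to a positive limit.*

**Theorem 2** (Watanabe and Roos, 2015) *In the multinomial model with any $m\ge2$, every horizon-independent strategy $g$ has $\liminf_{n\to\infty}\varepsilon_n>0$. In particular, $g$ is not asymptotically minimax.*

**Proof** Put $R(x^n)=\prod_jr(n_j)$. By (2), $K(x^n)R(x^n)$ equals $\prod_jn_j^{n_j}$ times a factor that is the same for all sequences of length $n$. Hence

$$p^{(n)}_{\rm NML}(x^n)=\frac{K(x^n)R(x^n)}{Z_n},\qquad Z_n=\sum_{x^n}K(x^n)R(x^n).\tag{4}$$

By Lemma 1, $R$ is bounded away from zero and decreases whenever a symbol is appended. Since $K$ is horizon-independent, the averages $Z_n$ decrease to a limit $Z>0$.

For $1\le k<n$, let $P_{k,n}$ be the probability under $p^{(n)}_{\rm NML}$ that $x^n$ begins with $1^k$. Every such sequence has $R(x^n)\le r(k)$. All of them except $1^n$ contain a symbol other than $1$, and so have $R(x^n)\le r(k)r(1)=\frac2e\,r(k)$. Thus (4) gives

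$$P_{k,n}\le\frac{r(k)}{Z}\Big(\frac2e\,K(1^k)+K(1^n)\Big).\tag{5}$$

By (1), $g(x^n)\ge e^{-\varepsilon_n}p^{(n)}_{\rm NML}(x^n)$ for all $x^n$. Summing over the sequences that do *not* begin with $1^k$, and using the horizon-independence of $g$, we get

$$1-g(1^k)\ge e^{-\varepsilon_n}(1-P_{k,n}).\tag{6}$$

Suppose that $\liminf_n\varepsilon_n=0$. Fix $k$, and let $n\to\infty$ along a subsequence on which $\varepsilon_n\to0$. Then (3), (5) and (6) yield

$$g(1^k)\le\frac2e\cdot\frac{r(k)K(1^k)}{Z}=\frac2e\cdot\frac{Z_k}{Z}\;p^{(k)}_{\rm NML}(1^k),$$

where the equality is (4) at horizon $k$. This holds for every $k\ge1$, so by (1),

$$\varepsilon_k\ge\ln\frac e2-\ln\frac{Z_k}{Z}.$$

As $k\to\infty$, the right side tends to $\ln(e/2)>0$, contradicting $\liminf_k\varepsilon_k=0$. ■

## 4. Conclusions

The need to know the horizon in the multinomial model can be established without evaluating the minimax regret. Relative to the Krichevsky–Trofimov rule, NML weights each sequence by a quantity that decreases along the sequence and stays bounded away from zero. The average weight therefore stabilizes. A constant run, however long, still has a factor $2/e$ to lose when it is broken, and this makes the requirements of different horizons incompatible.

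## Appendix A. Proof of Lemma 1

**Proof** Let $c=k+\frac12$. Using the antiderivative $t\ln t-t$ of $\ln t$, and then pairing the points $t=c\pm s$, we have

$$\ln\frac{r(k+1)}{r(k)}=\int_k^{k+1}\ln\frac tc\,dt=\int_0^{1/2}\ln\Big(1-\frac{s^2}{c^2}\Big)\,ds.$$

The last integral is negative for every $k\ge0$ and is $O(k^{-2})$ as $k\to\infty$. Hence $\ln r(k)$ decreases to a finite limit. ■
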